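\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Kt}{\mathsf{Kt}}
\newcommand{\Lab}{\mathsf{L}_{\Lambda}}
\newcommand{\Dis}{\mathsf{D}_{\Lambda}}
\newcommand{\cut}{(\mathsf{cut})}
\newcommand{\wdia}{\lozenge}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\bbox}{\blacksquare}
\newcommand{\nest}{\mathfrak{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\near}[1]{\langle #1\rangle}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\tow}{\mathrm{tow}}

\title{Labeled to Display Proofs with Cut for Tense Logics:\\ A Threshold for Polynomial-Time Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
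\maketitle

\begin{abstract}
Ciabattoni, Lyon, Ramanayake and Tiu translated labeled derivations into display derivations for tense logics with path axioms, without bounding the size of the result. We study the cost of such translations for tree-like labeled derivations of polytree sequents, over a fixed finite set of axioms. If the display derivation may use cut, reuse lines and share subexpressions, we obtain polynomial-time translations in three cases: general path axioms $\Pi A\to\Sigma A$ all having $|\Sigma|\le 1$; general path axioms all having $|\Pi|\le 1$; and universal frame conditions with polytree antecedents, such as linearity. The first case contains all path axioms and needs no sharing of subexpressions. The bound $1$ is sharp: for confluence, where $|\Pi|=|\Sigma|=2$, no translation into such derivations has elementary size. For path axioms we also show that cut-free translation has single-exponential cost, and that exponential cost is unavoidable for one pair of axioms.
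\end{abstract}

\section{Introduction}

Two calculi for one logic prove the same theorems, but a short proof in one may have no short counterpart in the other. A translation between calculi is therefore most informative when its cost is known. Here we compare labeled calculi~\cite{Neg05} with display calculi~\cite{Bel82,Kra96}, the latter in the shallow nested form of~\cite{GPT11}. Our logics extend the minimal tense logic $\Kt$, mainly by \emph{general path axioms} $\Pi A\to\Sigma A$ with $\Pi,\Sigma\in\{\wdia,\bdia\}^*$. Those with $|\Sigma|=1$ are the \emph{path axioms}. The two formalisms differ in an essential way: a labeled sequent may describe any finite graph, while a display sequent describes a polytree.

Cost depends on how derivations are stored, so we fix three terms.
\begin{description}
\item[Tree-like derivation:] Each sequent is used at most once as a premise. All our labeled derivations are tree-like, as in~\cite{CLRT21}.
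\item[Sequence-like derivation:] A list of sequents, each inferred from earlier ones, with every formula written out.
\item[Shared derivation:] A sequence-like derivation in which a repeated subformula or substructure need only be stored once. This is the analog of an extended Frege proof.
\end{description}

Building on~\cite{CLR18}, Ciabattoni, Lyon, Ramanayake and Tiu~\cite{CLRT21} translated display derivations into labeled ones for all general path axioms. Their main theorem is a converse for path axioms. It passes through a deep nested calculus, ends with cut-elimination, and comes with no size bound. Lyon~\cite{Lyo24} later gave polynomial-time translations in both directions for all of Kracht's primitive tense axioms. These concern only \emph{strict} labeled proofs, which are built from polytree sequents. An ordinary labeled derivation leaves that fragment as soon as transitivity adds a third edge to a path on three labels.

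We treat labeled derivations with no restriction on the graphs above the end sequent, and we allow them to contain cuts. For a fixed finite set of axioms, we translate them in polynomial time into display derivations with cut in three cases. If all axioms have $|\Sigma|\le1$, the output is sequence-like. If all axioms have $|\Pi|\le 1$, as density $\wdia A\to\wdia\wdia A$ does, the output is shared. It is also shared for \emph{tree conditions}, which are universal frame conditions with a polytree as antecedent and a disjunction of atoms as consequent. These include the frame conditions of all path axioms, as well as linearity.

The method is to replace each label by a tense formula that behaves like a name for it within a bounded distance. Cycles are then never unraveled. Tree conditions are the most delicate case, since sharpening one name can invalidate the edges that hold between others. We show that polynomially many repairs suffice.

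Two lower bounds delimit these results. First, the cuts are necessary. In the cut-free setting of~\cite{CLRT21} we give a single-exponential translation that avoids cut-elimination, and two path axioms for which exponential growth is forced. Second, for confluence $\bdia\wdia A\to\wdia\bdia A$ no elementary bound holds, even with cut and sharing. Hence polynomial-time translation into shared derivations with cut is possible for every finite set of axioms with $|\Pi|\le a$ and $|\Sigma|\le b$ if and only if $\min(a,b)\le 1$.

Section~\ref{sec:calculi} presents the calculi. Section~\ref{sec:tools} develops the tools for reasoning about polytrees by tense formulae. Section~\ref{sec:upper} gives the polynomial-time translations, Section~\ref{sec:lower} establishes their limits, and Section~\ref{sec:end} discusses what remains open. The following table summarizes the results.

\begin{center}
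\small
\begin{tabular}{|l|l|l|l|}
\hline
Axioms (fixed finite set) & Display derivation & Cost & Theorem\\
\hline
all $|\Sigma|\le1$ & with cut, sequence-like & polynomial time & \ref{thm:horn}\\
all $|\Pi|\le1$ & with cut, shared & polynomial time & \ref{thm:guarded}\\
tree conditions & with cut, shared & polynomial time & \ref{thm:tree}\\
path axioms (cut-free input) & cut-free, tree-like & exponential, tight for some set & \ref{thm:cfupper}, \ref{thm:cflower}\\
confluence & with cut, shared & not elementary & \ref{thm:conf}\\
\hline
\end{tabular}
\end{center}

\section{Nested and Labeled Calculi for Tense Logics}\label{sec:calculi}

Formulae are built from literals $p,\overline p$ by $\wedge,\vee,\Box,\wdia,\bbox,\bdia$. We write $\neg A$ for the De Morgan dual of $A$ and define $\to$ and $\leftrightarrow$ as usual. We put $\top:=p_0\vee\overline{p_0}$ and $\bot:=\neg\top$, where $p_0$ is an atom for which we never substitute. In a Kripke model, $\Box$ and $\wdia$ refer to $R$-successors, and $\bbox$ and $\bdia$ to $R$-predecessors.

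The letter $d$ ranges over diamonds, and $d^{-1}$ is the other diamond. The string $\Pi^{-1}$ arises by reversing $\Pi$ and inverting each letter. A walk in a directed graph \emph{spells} the string with $\wdia$ for each forward step and $\bdia$ for each backward step. A frame validates $\Pi A\to\Sigma A$ iff, whenever a walk from $x$ to $y$ spells $\Pi$, some walk from $x$ to $y$ spells $\Sigma$.

\subsection{Shallow Nested (Display) Calculi}

Nested sequents are given by $X::=\varepsilon\mid A\mid X,X\mid\circ\{X\}\mid\bullet\{X\}$, with comma associative and commutative and with unit $\varepsilon$. The formula $\I(X)$ reads $\varepsilon$, comma, $\circ$, $\bullet$ as $\bot$, $\vee$, $\Box$, $\bbox$. The calculus $\mathsf{SKT}$ of~\cite{GPT11} has the rules
\begin{gather*}
\frac{}{X,p,\overline p}\,(\mathsf{id})\qquad
\frac{X,A,B}{X,A\vee B}\,(\vee)\qquad
\frac{X,A\quad X,B}{X,A\wedge B}\,(\wedge)\qquad
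\frac{X,Y,Y}{X,Y}\,(\mathsf c)\qquad
\frac{X}{X,Y}\,(\mathsf w)\\[4pt]
\frac{X,\circ\{Y\}}{\bullet\{X\},Y}\,(\mathsf{rf})\qquad
\frac{X,\bullet\{Y\}}{\circ\{X\},Y}\,(\mathsf{rp})\qquad
\frac{X,\circ\{A\}}{X,\Box A}\,(\Box)\qquad
\frac{X,\circ\{Y,A\},\wdia A}{X,\circ\{Y\},\wdia A}\,(\wdia)
\end{gather*}
and the analogous rules $(\bbox)$ and $(\bdia)$ for $\bullet$. The rule $\cut$ infers $X,Y$ from $X,A$ and $\neg A,Y$. Let $\star_\Pi\{Y\}$ be $Y$ nested in one $\circ$ for each $\wdia$ of $\Pi$ and one $\bullet$ for each $\bdia$, in order. The structural rule for $\Pi A\to\Sigma A$ infers $X,\star_\Pi\{Y\}$ from $X,\star_\Sigma\{Y\}$.

\subsection{Labeled Calculi}

An \emph{item} is a relational atom $Rxy$ or $x=y$, or a labeled formula $x:A$. A labeled sequent consists of a set of relational atoms and a multiset of labeled formulae. An assignment of worlds to labels \emph{realizes} a relational atom if it makes the atom true. It realizes $x:A$ if $A$ is \emph{false} at the world of $x$.

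We describe a rule by its \emph{active} items, which must occur in the conclusion, and by the \emph{new} items that each premise adds. Premises are separated by $\mid$ below. The rules $(\vee),(\wedge),(\Box),(\bbox)$ also drop their active formula from the premises.
\begin{center}
\begin{tabular}{|l|l|l||l|l|l|}
\hline
Rule & Active & New & Rule & Active & New\\
\hline
$(\mathsf{id})$ & $x:p,\ x:\overline p$ & no premise & $\cut$ & & $x:A\mid x:\neg A$\\
$(\vee)$ & $x:A\vee B$ & $x:A,\ x:B$ & equality & & $x=x$\\
$(\wedge)$ & $x:A\wedge B$ & $x:A\mid x:B$ & equality & $x=y,\ x=z$ & $y=z$\\
$(\Box)$ & $x:\Box A$ & $Rxz,\ z:A$ & equality & $x=y,\ Rxz$ & $Ryz$\\
$(\bbox)$ & $x:\bbox A$ & $Rzx,\ z:A$ & equality & $x=y,\ Rzx$ & $Rzy$\\
$(\wdia)$ & $Rxy,\ x:\wdia A$ & $y:A$ & equality & $x=y,\ x:A$ & $y:A$\\
$(\bdia)$ & $Ryx,\ x:\bdia A$ & $y:A$ & $(\mathsf{GP})$ & $R_\Pi xy$ & $R_\Sigma xy$\\
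\hline
\end{tabular}
\end{center}
The left half is the calculus $\mathsf{G3Kt}$. In the structural rule $(\mathsf{GP})$ for $\Pi A\to\Sigma A$, the expression $R_\Pi xy$ is a path of $R$-atoms from $x$ to $y$ spelling $\Pi$. If $\Pi$ is empty, then $y$ is $x$ and nothing is active. If $\Sigma$ is empty, the new item is $x=y$. The label $z$ in $(\Box)$ and $(\bbox)$ and the inner labels of $R_\Sigma xy$ are \emph{eigenvariables}: they are distinct and absent from the conclusion. Other labels may coincide in an instance of a rule.

A \emph{polytree sequent} has no equations, and its $R$-atoms, read as undirected edges, form a tree on its labels. Choose a root $o$. Reading each edge directed away from $o$ as $\circ$, and each edge directed towards $o$ as $\bullet$, turns a polytree sequent $S$ into a nested sequent $\nest(S)$. Conversely, each nested sequent determines a polytree with formulae at its nodes. The rules $(\mathsf{rf})$ and $(\mathsf{rp})$ only move the root along an edge~\cite[Section~3]{CLRT21}.

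\begin{definition}[Tree Condition]
A \emph{tree condition} is a sentence $\forall\vec x\,(\bigwedge\mathcal T\to\alpha_1\vee\dots\vee\alpha_k)$, where $\mathcal T$ is a polytree of $R$-atoms on $\vec x$ and the $\alpha_j$ are relational atoms over $\vec x$. In its labeled rule, $\mathcal T$ is active and the $j$th premise adds $\alpha_j$.
\end{definition}

An example is linearity, $Rxy\wedge Rxz\to Ryz\vee y=z\vee Rzy$. The display rule and the axiom of a tree condition follow Kracht's method~\cite{Kra96}. Let $Z_0$ be the nested sequent of $\mathcal T$ with a structure variable $Y_x$ at each node $x$. Obtain $Z_j$ from $Z_0$ by adding at the node $x$ the structure $\circ\{Y_y\}$ if $\alpha_j$ is $Rxy$, and $Y_y$ if $\alpha_j$ is $x=y$. The display rule infers $X,Z_0$ from the $k$ premises $X,Z_j$. The axiom is $\neg\I(Z_0)\to\bigvee_{j\ge1}\neg\I(Z_j)$, with a literal $\overline{q_x}$ for each $Y_x$. It is a Sahlqvist formula. It is clearly valid on frames satisfying the condition, and valuations making each $q_x$ a singleton give the converse.

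Throughout, $\Lambda$ is a fixed finite set of general path axioms or of tree conditions. Constants and polynomials may depend on $\Lambda$. We write $\Dis$ and $\Lab$ for $\mathsf{SKT}$ and $\mathsf{G3Kt}$ with the structural rules for $\Lambda$. The calculus $\Lab$ includes the equality rules whenever one of its structural rules mentions $=$. By Sahlqvist's theorem~\cite{BRV01}, every formula valid on the frames for $\Lambda$ is a theorem of $\Kt+\Lambda$.

Our labeled derivations end in a polytree sequent $S_0$ with root $o$. We rename eigenvariables so that each belongs to one inference and occurs only above it. We then replace by $o$ every label that is neither an eigenvariable nor in $S_0$. After this, the labels of a premise are exactly those of the conclusion together with the eigenvariables of the inference.

\subsection{Size of Derivations and Hilbert Proofs}

The \emph{length} of a derivation is its number of symbols when all sequents are written out. A shared derivation is stored as a directed acyclic graph with nodes for literals, for logical and structural connectives (comma being binary), and for lines. Its \emph{shared size} is the number of nodes.

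The same measures apply to \emph{Hilbert proofs}. These are sequence-like proofs from the finitely many axiom schemes of $\Kt+\Lambda$ by modus ponens and the two necessitation rules. A Hilbert proof \emph{with substitution} may also infer $\sigma A$ from $A$, for any substitution $\sigma$.

\begin{lemma}\label{lem:hilbert}
A Hilbert proof of $\I(X)$ can be turned in polynomial time into a derivation of $X$ in $\Dis+\cut$. This holds both for sequence-like and for shared proofs and derivations.
\end{lemma}

\begin{proof}
From $Y,B$ we get $Y,B,\bullet\{\wdia B\}$ by $(\mathsf w)$, then $\circ\{Y,B\},\wdia B$ by $(\mathsf{rp})$, and then $\circ\{Y\},\wdia B$. Using this and its mirror image, we derive $A,\neg A$ and $Y,\neg\I(Y)$ with a bounded number of lines per subformula and substructure.

Each axiom, written with atoms, has a fixed derivation. For $\Kt$ and general path axioms this is shown in~\cite{GPT11}. For a tree condition, apply its rule with $X=\neg\I(Z_1),\dots,\neg\I(Z_k)$, and then replace structural connectives by logical ones. Any instance of an axiom is derived by substituting into the fixed derivation and using the sequents $A,\neg A$ at its leaves.

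Modus ponens takes two cuts with $A\wedge\neg B,\neg A,B$. For necessitation, pass from $A$ to $A,\bullet\{\varepsilon\}$, to $\circ\{A\}$, and to $\Box A$; the case of $\bbox$ is symmetric. A final cut with $X,\neg\I(X)$ gives $X$.
\end{proof}

\section{Labeled Polytrees and Tense Formulae}\label{sec:tools}

From now on, $\vdash A$ means that we construct a Hilbert proof of $A$, in time polynomial in the sizes of the formulae and in the numerical parameters involved. Lines already proved are reused. Proofs are shared unless we say otherwise.

\subsection{Reasoning Within a Bounded Distance}

Put $[0]A:=A$ and $[r+1]A:=[r]A\wedge\Box[r]A\wedge\bbox[r]A$, and let $\near rA:=\neg[r]\neg A$. Thus $[r]A$ says that $A$ holds within undirected distance $r$. It has only $O(r)$ more nodes than $A$, and $[r][s]A$ is the formula $[r+s]A$.

Induction on $r$ gives polynomial proofs that $[r]$ is a normal box, that $[r]A\to[s]A$ for $s\le r$, and that $A\to[r]\near rA$. If $A$ has modal depth at most $r$, induction on its subformulae gives
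\begin{equation}\label{eq:repl}
\vdash\ \textstyle\bigwedge_{p\text{ in }A}[r](\sigma p\leftrightarrow\tau p)\to(\sigma A\leftrightarrow\tau A).
\end{equation}

The next lemma is the tense counterpart of a known result. The classical version is due to Dowd and to Kraj\'i\v cek and Pudl\'ak~\cite{KP89}, and Je\v r\'abek~\cite{Jer09} proved it for all extensions of $\mathsf{KB}$.

\begin{lemma}\label{lem:subst}
A shared Hilbert proof with substitution can be turned in polynomial time into a shared Hilbert proof of the same formula without substitution.
\end{lemma}

\begin{proof}
Let the lines be $A_1,\dots,A_m$. Let $r$ be their maximal modal depth, which is at most the shared size. We define substitutions $\theta_m,\dots,\theta_0$, starting with the identity $\theta_m$. If $A_k$ is not inferred by substitution, put $\theta_{k-1}:=\theta_k$. If $A_k=\sigma A_j$ is inferred by substitution, put $F:=\neg\theta_kA_k$ and
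\[
\theta_{k-1}p:=(\near rF\wedge\theta_k\sigma p)\vee(\neg\near rF\wedge\theta_kp)
\]
for the atoms $p$ of the proof. Each stage adds a number of nodes linear in the size of the given proof.

Let $C_k:=\bigvee_{i\le k}\neg\theta_kA_i$. We claim that $\vdash C_k\to\near{2r+1}C_{k-1}$. This is immediate if $A_k$ is an axiom or is inferred by modus ponens or necessitation.

Suppose $A_k=\sigma A_j$. From $F\to[r]\near rF$ and~\eqref{eq:repl} we get $F\to\neg\theta_{k-1}A_j$, and hence $\near{2r}F\to\near{2r}C_{k-1}$. On the other hand, $\neg\near{2r}F$ is $[r]\neg\near rF$. It implies $\neg F$, and by~\eqref{eq:repl} it implies $\theta_kA_i\leftrightarrow\theta_{k-1}A_i$ for all $i$. Hence $C_k\wedge\neg\near{2r}F\to C_{k-1}$, which proves the claim.

As $C_0=\bot$, necessitation now yields $\neg C_1,\dots,\neg C_m$ in turn. The last of these implies $A_m$.
\end{proof}

\subsection{Interpreting a Polytree as a Formula}

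Polytrees are read as formulae in~\cite{CLRT21,BDMP26}. We need a version of this reading with one extra kind of edge, which plays the role of a Henkin witness.

\begin{definition}[Link Tree]
A \emph{link} is a pair of operations on formulae, in either order. It is either the \emph{plain} link $(\wdia,\bdia)$ or, for a diamond $d$ and a formula $A$, the pair
\begin{equation}\label{eq:link}
f(C)=d(\neg A\wedge C)\vee(\neg d\neg A\wedge C),\qquad
g(C)=(\neg A\wedge d^{-1}C)\vee(\neg d\neg A\wedge C).
\end{equation}
A \emph{link tree} $T$ is a finite undirected tree with a link $(f_{xy},f_{yx})$ on each edge $\{x,y\}$. Given a formula $C_x$ for each node, and writing $\sim$ for adjacency, put
\[
T_{x\setminus y}:=C_x\wedge\bigwedge_{z\sim x,\ z\ne y}f_{xz}(T_{z\setminus x}),\qquad
T_x(\vec C):=C_x\wedge\bigwedge_{z\sim x}f_{xz}(T_{z\setminus x}).
\]
\end{definition}

\begin{lemma}\label{lem:reroot}
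Let $T$ be a link tree with at most $n$ nodes.
\begin{enumerate}
\item[(a)] If $\vdash C_y\to C'_y$ for all $y$, then $\vdash T_x(\vec C)\to T_x(\vec C')$.
\item[(b)] If $x\sim y$, then $\vdash T_x(\vec C)\to f_{xy}(T_y(\vec C))$.
\item[(c)] For all $x,y$, we have $\vdash T_x(\vec C)\to\near nT_y(\vec C)$.
\end{enumerate}
If all links are plain, the formulae and proofs in (a) and (b) have polynomial length when written out.
\end{lemma}

\begin{proof}
In any model, the two members $f,g$ of a link are the diamonds of a relation and of its converse. For~\eqref{eq:link} with $d=\wdia$, the relation consists of the edges into worlds falsifying $A$ and the pairs $(w,w)$ with $\Box A$ true at $w$. So $f$ is provably monotone, and $f(C)\to\near1C$ and $D\wedge f(C)\to f(C\wedge g(D))$ are instances of fixed theorems.

Part (a) follows by induction on the tree. For (b), the formula $T_x(\vec C)$ is, up to the order of conjuncts, $T_{x\setminus y}\wedge f_{xy}(T_{y\setminus x})$. This implies $f_{xy}(T_{y\setminus x}\wedge f_{yx}(T_{x\setminus y}))$, as required. Iterating (b) gives (c). With plain links each $C_y$ occurs once in $T_x(\vec C)$, which gives the last claim.
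\end{proof}

A polytree of $R$-atoms is a plain link tree, with $f_{xy}=\wdia$ when $Rxy$ is present. Let $T^0$ be the polytree of the end sequent $S_0$. Let $G_x$ be the conjunction of all $\neg A$ with $x:A$ in $S_0$, or $\top$ if there are none. Induction on the tree gives $\vdash\neg T^0_o(\vec G)\to\I(\nest(S_0))$, in polynomial length. By Lemma~\ref{lem:hilbert}, each translation in Section~\ref{sec:upper} therefore only has to construct a proof of
\begin{equation}\label{eq:goal}
\neg T^0_o(\vec G).
\end{equation}

\subsection{Interpreting Items and Inferences}

Suppose each label $x$ has been given a formula $N_x$, its \emph{name}. Each item $\alpha$ then has a strong reading $\alpha^\forall$ and a weak reading $\alpha^\exists$:
\[
\begin{array}{c|c|c}
\alpha&\alpha^\forall&\alpha^\exists\\\hline
Rxy&(N_x\to\wdia N_y)\wedge(N_y\to\bdia N_x)&N_x\wedge\wdia N_y\\
x=y&N_x\leftrightarrow N_y&N_x\wedge N_y\\
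x:A&N_x\to\neg A&N_x\wedge\neg A
\end{array}
\]
Fix a constant $c$ that exceeds by at least $2$ the number of labels in any rule scheme.

\begin{lemma}\label{lem:local}
Consider an inference of $\Lab+\cut$ without eigenvariables. Let $\alpha_1,\dots,\alpha_k$ be its active items, let $\Delta_j$ be the new items of its $j$th premise, and let $x$ be a label in one of these items. For all names and all $r$,
\[
\vdash\ \near rN_x\wedge\bigwedge_i[r+c]\alpha_i^\forall\ \to\ \bigvee_j\bigwedge_{\beta\in\Delta_j}\near{r+c}\beta^\exists .
\]
If $\alpha_1$ is an $R$-atom, the same holds with $\near r\alpha_1^\exists$ in place of $\near rN_x\wedge[r+c]\alpha_1^\forall$.
\end{lemma}

\begin{proof}
First let $r=0$ and consider the rule scheme, with distinct atoms for the names and for the schematic formulae. In every scheme, the active relational atoms form a tree on the labels of the scheme.

Suppose the antecedent holds at a world of a frame for $\Lambda$. Assign this world to $x$. In the variant, assign instead to the two labels of $\alpha_1$ the two worlds witnessing $\alpha_1^\exists$. Moving outwards along the tree, the strong readings let us assign to each remaining label $y$ a world within distance $c$ that satisfies $N_y$, so that all active items are realized. The rule is sound, so the assignment realizes some $\Delta_j$. Then $\near c\beta^\exists$ holds for all $\beta\in\Delta_j$.

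The formula is thus valid, and so it is a theorem. There are finitely many such theorems, and we fix a proof of each. The general case follows by instantiating this proof and using the normality of $[r]$.
\end{proof}

\section{From Labeled to Shallow Nested Calculi in Polynomial Time}\label{sec:upper}

In this section $\mathcal D$ is a tree-like derivation of $S_0$ in $\Lab+\cut$. Its length is $n$, and $\Phi$ is the set of formulae $A$ such that some $x:A$ occurs in it.

Lemma~\ref{lem:local} takes strong readings and returns weak ones, so it cannot simply be iterated. Each translation below closes this gap by a different choice of names.

\subsection{Translating Axioms with Short Consequents}

Suppose all axioms have $|\Sigma|\le1$, so that only $(\Box)$ and $(\bbox)$ have eigenvariables. The \emph{skeleton} $T^S$ of a sequent $S$ of $\mathcal D$ consists of the $R$-atoms of $S_0$ and those added by $(\Box)$ and $(\bbox)$ below $S$. It is a polytree on all the labels of $S$. Define $\vec G^S$ from $S$ as $\vec G$ was defined from $S_0$, and take the names $N^S_x:=T^S_x(\vec G^S)$. They have length $O(n)$. All proofs in this subsection are written out.

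\begin{lemma}\label{lem:hornatoms}
With the names $N^S_x$, we have $\vdash\alpha^\forall$ for every relational atom $\alpha$ of $S$.
\end{lemma}

\begin{proof}
Keep $S$ fixed, and use induction on the order in which atoms first appear on the branch from $S_0$ to $S$.

\textbf{Base case.} Atoms of the skeleton are covered by Lemma~\ref{lem:reroot}(b).

\textbf{Inductive step.} Suppose $\alpha$ is added by the rule for $\Pi A\to\Sigma A$, with $R_\Pi xy$ active. Chaining the lines already proved for the active atoms gives $N^S_x\to\Pi N^S_y$ and $N^S_y\to\Pi^{-1}N^S_x$. The formula $\Pi^{-1}p\to\Sigma^{-1}p$ is valid on the frames for $\Lambda$, so it has a fixed proof. Together with the axiom, it yields $N^S_x\to\Sigma N^S_y$ and $N^S_y\to\Sigma^{-1}N^S_x$, which is $\alpha^\forall$. If $\alpha$ is added by an equality rule, use the equivalence of names already proved for the active equation; the case $x=x$ is trivial. Each step adds a bounded number of lines.
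\end{proof}

\begin{theorem}\label{thm:horn}
Let $\Lambda$ be a finite set of general path axioms with $|\Sigma|\le1$. Every tree-like derivation of a polytree sequent $S_0$ in $\Lab+\cut$ can be translated in polynomial time into a sequence-like derivation of $\nest(S_0)$ in $\Dis+\cut$.
\end{theorem}

\begin{proof}
We prove $\neg N^S_x$ for every sequent $S$ of $\mathcal D$ and every label $x$ of $S$, going from the leaves down. By Lemma~\ref{lem:reroot}(b) and necessitation, it suffices to treat one label for each $S$.

\textbf{Base case.} If $S$ contains $x:p$ and $x:\overline p$, then $N^S_x$ has the conjuncts $\overline p$ and $p$.

\textbf{Inductive step.} Let the premises be $S_j$. A rule that adds only relational atoms does not change the names. For $(\vee),(\wedge),\cut,(\Box),(\bbox)$ applied at $x$, we get $N^S_x\to\bigvee_jN^{S_j}_x$ by comparing top-level conjuncts. For example, the new neighbor in $(\Box)$ contributes $\wdia\neg A$, which is $\neg\Box A$.

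For $(\wdia)$ with $Rxy$ and $x:\wdia A$ active, Lemma~\ref{lem:hornatoms} gives $N^S_y\to\bdia N^S_x$. Also $\bdia N^S_x\to\bdia\Box\neg A$ and $\bdia\Box\neg A\to\neg A$. Hence $N^S_y\to N^{S_1}_y$. The rule $(\bdia)$ is symmetric. For the equality rule that copies $x:A$ to $y$, use $N^S_y\to N^S_x$ and $N^S_x\to\neg A$.

For $S=S_0$ and $x=o$ we obtain~\eqref{eq:goal}.
\end{proof}

\subsection{Translating Axioms with Short Antecedents}

Now suppose all axioms have $|\Pi|\le1$. Structural rules may then create labels that lie on cycles. In return, no rule has more than one active $R$-atom, so the weak reading of $R$-atoms will be enough.

We name a label by the truth values it gives to $\Phi$. Put $\rho:=n+(n+1)c$, take fresh atoms $b_{x,A}$, and define
\[
N_x:=\bigwedge_{A\in\Phi}(A\leftrightarrow b_{x,A}),\qquad
K_x:=\bigwedge_{A\in\Phi}\big([\rho]b_{x,A}\vee[\rho]\neg b_{x,A}\big).
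\]
If $\alpha$ is $x:A$ or $x=y$, with $y$ read as $x$ in the first case, then
\begin{equation}\label{eq:upgrade1}
\vdash\ K_x\wedge K_y\wedge\near\rho\alpha^\exists\to[\rho]\alpha^\forall .
\end{equation}
Indeed, $\alpha^\exists$ implies $\neg b_{x,A}$ in the first case and $\bigwedge_A(b_{x,A}\leftrightarrow b_{y,A})$ in the second. By $K_x\wedge K_y$, this formula holds everywhere within distance $\rho$ once it holds somewhere, and it implies $\alpha^\forall$.

\begin{lemma}\label{lem:forget}
Let each of $q_1,\dots,q_t$ occur once in $F(q_1,\dots,q_t)$, positively and under conjunctions and diamonds only. Let $z_1,\dots,z_t$ be distinct labels whose atoms $b_{z_i,A}$ occur in neither $C$ nor $F$. With substitution, we can derive in polynomial time
\[
\neg\big(C\wedge\near rF(\top,\dots,\top)\big)\quad\text{from}\quad
\neg\big(C\wedge\textstyle\bigwedge_iK_{z_i}\wedge\near rF(N_{z_1},\dots,N_{z_t})\big).
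\]
\end{lemma}

\begin{proof}
We remove the atoms $b_{z_i,A}$ one at a time. Such an atom occurs only in one conjunct of $K_{z_i}$ and in one conjunct of $N_{z_i}$. Substitute $\top$ for it, and separately substitute $\bot$. The first conjunct becomes provable in both instances. The second becomes equivalent to $A$ in one and to $\neg A$ in the other. Since $\near rF$ distributes over disjunction in each argument, the two instances together give the previous line with both conjuncts deleted.
\end{proof}

\begin{theorem}\label{thm:guarded}
Let $\Lambda$ be a finite set of general path axioms with $|\Pi|\le1$. Every tree-like derivation of a polytree sequent $S_0$ in $\Lab+\cut$ can be translated in polynomial time into a shared derivation of $\nest(S_0)$ in $\Dis+\cut$.
\end{theorem}

\begin{proof}
We use substitution freely, and remove it once at the end by Lemma~\ref{lem:subst}. For a sequent $S$ lying $h$ inferences above $S_0$, put $r:=n+hc$, so that $r+c\le\rho$. Define
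\[
W(S):=\bigwedge_{x\text{ in }S}(K_x\wedge\near rN_x)\wedge\bigwedge_{\alpha\in S}\near r\alpha^\exists .
\]
We prove $\neg W(S)$ from the leaves down.

\textbf{Inferences without eigenvariables.} At most one active item is an $R$-atom. By~\eqref{eq:upgrade1}, $W(S)$ implies $[\rho]\alpha^\forall$ for all the other active items. Lemma~\ref{lem:local} now gives $W(S)\to\bigvee_jW(S_j)$ for the premises $S_j$. This includes $(\mathsf{id})$, where the disjunction is empty.

\textbf{Inferences with eigenvariables.} Let the premise be $S_1$ and the eigenvariables $z_1,\dots,z_t$. For $(\Box)$, put $F(q):=N_x\wedge\wdia(q\wedge\neg A)$, and symmetrically for $(\bbox)$. For $(\mathsf{GP})$ with $\Sigma=d_0\cdots d_t$, put
\[
F(q_1,\dots,q_t):=N_x\wedge d_0(q_1\wedge d_1(q_2\wedge\cdots\wedge d_tN_y)).
\]
In each case $\vdash W(S)\to\near{r+1}F(\top,\dots,\top)$. For the box rules this comes from the weak reading of the active formula. For $(\mathsf{GP})$, the hypothesis $|\Pi|\le1$ ensures that $W(S)$ implies $\near{r+1}(N_x\wedge\Pi N_y)$, and we apply the axiom.

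By the choice of $c$,
\[
\vdash\ W(S)\wedge\textstyle\bigwedge_iK_{z_i}\wedge\near{r+1}F(N_{z_1},\dots,N_{z_t})\to W(S_1).
\]
The $z_i$ do not occur in $S$. So $\neg W(S_1)$ and Lemma~\ref{lem:forget} yield $\neg W(S)$.

\textbf{The end sequent.} Put $F(\vec q):=T^0_o((q_x\wedge G_x)_x)$. By Lemma~\ref{lem:reroot}, $\bigwedge_xK_x\wedge F(\vec N)$ implies $W(S_0)$, where $x$ ranges over the labels of $S_0$. Lemma~\ref{lem:forget}, with $r=0$ and $C=\top$, gives~\eqref{eq:goal}.
\end{proof}

\subsection{Translating Tree Conditions}

Let $\Lambda$ consist of tree conditions. Several $R$-atoms may now be active at once, so we need their strong readings. These cannot be proved outright as in Lemma~\ref{lem:hornatoms}, because different worlds with the same name may satisfy different disjuncts of a condition. We shall instead shrink all names simultaneously until the weak readings imply the strong ones.

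We build one link tree $T$ on all the labels of $\mathcal D$, starting from $T^0$. For each $(\Box)$ inference with active formula $x:\Box A$ and eigenvariable $z$, attach $z$ to $x$, with $(f_{xz},f_{zx})$ the pair~\eqref{eq:link} for $d=\wdia$. For $(\bbox)$ use $d=\bdia$. The result is a tree, since $x$ belongs to $S_0$ or is the eigenvariable of a lower inference. Take fresh atoms $p_y$ and define
\[
N_x:=T_x((p_y\wedge G_y)_y),\qquad\rho:=n+c+1 .
\]
A \emph{test} is a pair $(x,B)$ in which $x$ is a label and $B$ is either in $\Phi$ or one of $N_y,\wdia N_y,\bdia N_y$ for a label $y$. List the tests as $(x_i,B_i)$ for $1\le i\le m$, where $m=O(n^2)$. Put
\[
E_i:=(N_{x_i}\to\neg B_i),\qquad
\Dec:=\bigwedge_{i\le m}\big([\rho](N_{x_i}\to B_i)\vee[\rho]E_i\big).
\]

\begin{lemma}\label{lem:decided}
$\vdash\neg(N_o\wedge\Dec)$.
\end{lemma}

\begin{proof}
We reason under the hypothesis $N_o\wedge\Dec$. Lemma~\ref{lem:reroot}(c) gives $\near nN_x$ for every label $x$. For every item $\alpha$ of $\mathcal D$ we also have
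\begin{equation}\label{eq:upgrade2}
\near{n+c}\alpha^\exists\to[\rho]\alpha^\forall,
\end{equation}
because a witness of $\alpha^\exists$ rules out one alternative in the relevant conjuncts of $\Dec$. For $x:A$ use the test $(x,A)$. For $x=y$ use $(x,N_y)$ and $(y,N_x)$. For $Rxy$ use $(x,\wdia N_y)$ and $(y,\bdia N_x)$, noting that $N_x\wedge\wdia N_y$ implies $\wdia(N_y\wedge\bdia N_x)$.

Put $V(S):=\bigwedge_{\alpha\in S}[\rho]\alpha^\forall$. The definition of the names and Lemma~\ref{lem:reroot}(b) give $\vdash V(S_0)$. We claim that $V(S)\to\bigvee_jV(S_j)$ for every inference with conclusion $S$ and premises $S_j$.

Without eigenvariables, this follows from Lemma~\ref{lem:local} with $r=n$ and from~\eqref{eq:upgrade2}. For $(\Box)$, combine $\near nN_x$, the theorem $N_x\to f_{xz}(N_z)$, and the conjunct $[\rho](N_x\to\neg\Box A)$ of $V(S)$. They give $\near n(N_x\wedge\wdia(\neg A\wedge N_z))$, so~\eqref{eq:upgrade2} applies to both new items. The rule $(\bbox)$ is symmetric.

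Going from the leaves down we obtain $\neg V(S_0)$, a contradiction.
\end{proof}

It remains to discharge $\Dec$. If a test is undecided, we shrink a name so that $E_i$ becomes true, and we move to a nearby world where the smaller names are still inhabited. This may destroy a statement $N_{x_j}\to B_j$, but it never destroys an $E_j$. The number of true $E_j$ therefore measures progress. The idea of paying for each choice with a bounded move is borrowed from the ruling-set construction of~\cite{AGLP89}.

\begin{lemma}\label{lem:naming}
With substitution, $\neg N_o$ can be derived from $\neg(N_o\wedge\Dec)$ in polynomial time.
\end{lemma}

\begin{proof}
Let $\sigma_i$ replace $p_{x_i}$ by $p_{x_i}\wedge\neg B_i$. Lemma~\ref{lem:reroot}(a) gives $\vdash\sigma_iN_y\to N_y$ for all $y$, and hence $\vdash\sigma_iB_j\to B_j$ for all $j$. Since $p_{x_i}$ occurs in $N_{x_i}$ only as a top-level conjunct, $\vdash\sigma_iN_{x_i}\leftrightarrow N_{x_i}\wedge\neg B_i$. With Lemma~\ref{lem:reroot}(c), these facts give
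\begin{equation}\label{eq:shrink}
\vdash E_j\to\sigma_iE_j,\qquad\vdash\sigma_iE_i,\qquad\vdash N_{x_i}\wedge\neg B_i\to\near n\sigma_iN_o .
\end{equation}

Let $\Th_k(e_1,\dots,e_m)$ say that at least $k$ of its arguments hold. It is defined by
\[
\Th_k(e_1,\dots,e_j):=\Th_k(e_1,\dots,e_{j-1})\vee(\Th_{k-1}(e_1,\dots,e_{j-1})\wedge e_j),
\]
with $\Th_0:=\top$ and $\Th_k():=\bot$ for $k>0$. Its shared size is $O(m^2)$. Induction along this recursion gives polynomial proofs of $\neg\Th_{m+1}(\vec e\,)$ and of
\begin{gather}
\textstyle\bigwedge_j(e_j\to e'_j)\wedge\neg e_i\wedge e'_i\wedge\Th_k(\vec e\,)\to\Th_{k+1}(\vec e\,'),\label{eq:count}\\
\Th_k([L]e_1,\dots,[L]e_m)\to[L]\Th_k(\vec e\,).\label{eq:pull}
\end{gather}

Put $L:=\rho+n$. For $0\le k\le m+1$, put $r_k:=\rho+(m+1-k)L$ and
\[
\Psi_k:=N_o\wedge\Th_k([r_k]E_1,\dots,[r_k]E_m).
\]
We claim that $\vdash\Psi_k\to\bigvee_i\near L\sigma_i\Psi_{k+1}$ for $k\le m$.

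Assume $\Psi_k$. By hypothesis $\Dec$ fails. So for some $i$ we have $\near\rho(N_{x_i}\wedge\neg B_i)$ and $\neg[\rho]E_i$. The first of these gives $\near L\sigma_iN_o$ by~\eqref{eq:shrink}, and the second gives $\neg[r_k]E_i$. By~\eqref{eq:shrink} and~\eqref{eq:count} we obtain
\[
\Th_{k+1}([r_k]\sigma_iE_1,\dots,[r_k]\sigma_iE_m).
\]
Since $r_k=L+r_{k+1}$, formula~\eqref{eq:pull} turns this into
\[
[L]\,\sigma_i\Th_{k+1}([r_{k+1}]E_1,\dots,[r_{k+1}]E_m).
\]
Together with $\near L\sigma_iN_o$, this yields $\near L\sigma_i\Psi_{k+1}$, proving the claim.

By the claim, $\neg\Psi_k$ follows from $\neg\Psi_{k+1}$ by $m$ substitutions and necessitation. Starting from $\vdash\neg\Psi_{m+1}$, we reach $\neg\Psi_0$, which is equivalent to $\neg N_o$.
\end{proof}

\begin{theorem}\label{thm:tree}
Let $\Lambda$ be a finite set of tree conditions. Every tree-like derivation of a polytree sequent $S_0$ in $\Lab+\cut$ can be translated in polynomial time into a shared derivation of $\nest(S_0)$ in $\Dis+\cut$.
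\end{theorem}

\begin{proof}
Lemmas~\ref{lem:decided} and~\ref{lem:naming} give a proof of $\neg N_o$ with substitution. Substitute $\top$ for every $p_y$. For an eigenvariable $z$ attached to $x$, we have $G_z=\top$, and $f_{xz}(\top)$ is a theorem. So the eigenvariables can be deleted from the tree, leaves first, without changing the formula up to provable equivalence. What remains is~\eqref{eq:goal}. Now apply Lemmas~\ref{lem:subst} and~\ref{lem:hilbert}.
\end{proof}

\section{Limits of Translation}\label{sec:lower}

\subsection{Translating the Path Axiom Extension Without Cut}

We return to the setting of the main theorem of~\cite{CLRT21}: path axioms, with no cut on either side. A \emph{homomorphism} between labeled sequents is a map on labels that sends each item to an item.

\begin{lemma}\label{lem:fold}
Let $h:S'\to S$ be a homomorphism of polytree sequents. Then $\nest(S)$ is derivable from $\nest(S')$ by $(\mathsf w),(\mathsf c),(\mathsf{rf}),(\mathsf{rp})$ in polynomial length.
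\end{lemma}

\begin{proof}
By weakening, glue a copy of $S$ to $S'$, identifying one label $x$ with $h(x)$. Extend $h$ by the identity on the copy. While there is a label outside the copy, choose such a label $y$ adjacent to a label $u$ of the copy. Then $y$ and $h(y)$ are neighbors of $u$ in the same direction. Rooted at $u$, the sequent has the form $X,\star\{Y\},\star\{Z\}$, with $Y$ rooted at $y$ and $Z$ at $h(y)$. Weaken both brackets to $\star\{Y,Z\}$ and contract. This identifies $y$ with $h(y)$ and leaves a sequent no longer than before. Finally, contract the surplus copies of formulae.
\end{proof}

\begin{theorem}\label{thm:cfupper}
Let $\Lambda$ be a finite set of path axioms. Suppose a polytree sequent $S_0$ has a tree-like derivation in $\Lab$ of length $n$, with $k$ structural inferences. Then this derivation can be effectively translated into a cut-free tree-like derivation of $\nest(S_0)$ in $\Dis$ of length $2^{O(k)}n^{O(1)}$.
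\end{theorem}

\begin{proof}
Let $S^-$ consist of the skeleton and the labeled formulae of $S$, and replace each $S$ by $\nest(S^-)$. Structural inferences disappear. The rules $(\mathsf{id}),(\vee),(\wedge),(\Box),(\bbox)$ are simulated by their namesakes after moving the root.

Consider $(\wdia)$ with conclusion $S$ and with $Rxy$ and $x:\wdia A$ active; the rule $(\bdia)$ is symmetric. Weaken the premise $S^-,y:A$ by $Rx'y$ and $x':\wdia A$ for a fresh $x'$, and remove $y:A$ by $(\wdia)$. The result is a polytree sequent with a homomorphism to $S$ sending $x'$ to $x$.

Suppose an edge is sent to an atom outside the skeleton. Take the structural inference that first added this atom, and apply the corresponding display rule to the edge. The edge is replaced by a path spelling $\Pi$, or its ends are merged if $\Pi$ is empty. We send this path to the active atoms of the inference, all of which appeared earlier. After $2^{O(k)}$ such steps we have a homomorphism into $S^-$, and Lemma~\ref{lem:fold} applies.
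\end{proof}

The matching lower bound uses a signed count of rule applications, in the manner of area estimates for group presentations.

\begin{theorem}\label{thm:cflower}
There are a set $\Lambda$ of two path axioms and polytree sequents $U_n$ with the following properties. Each $U_n$ has a tree-like derivation in $\Lab$ of length $O(n^2)$ with $n+1$ structural inferences. Every cut-free derivation of $\nest(U_n)$ in $\Dis$, even a shared one, has at least $2^n$ inferences.
\end{theorem}

\begin{proof}
Let $a,b,e,s$ stand for $2,3,4,5$. For these values of $i$, put $Q_i:=\wdia^i\bdia\wdia^{7-i}$ and $L_i:=Q_i\wdia$. The axioms are $\Pi_1A\to\wdia A$ and $\Pi_2A\to\wdia A$, where
\[
\Pi_1:=Q_s^{-1}L_bL_b^{-1}L_e,\qquad
\Pi_2:=Q_s^{-1}L_aL_e^{-1}L_sL_e^{-1}L_sL_a^{-1}L_e .
\]
Take vertices $u_0,\dots,u_n$ and $w_0,\dots,w_n,w_*$. Attach to each $u_k$ four otherwise disjoint paths spelling the $Q_i$, with ends $u_k^i$. An \emph{$i$-arc} from $u_k$ to $w$ is an edge $u_k^i\to w$. Add $e$-arcs from $u_k$ to $w_k$, $a$-arcs from $u_{k+1}$ to $w_k$, and a $b$-arc from $u_0$ to $w_*$. The result is a polytree. The sequent $U_n$ consists of this polytree, $u_n^s:\wdia p$ and $w_n:\overline p$. Let $H$ be the graph obtained by also adding an $s$-arc from each $u_k$ to $w_k$.

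\textbf{Walks in $H$.} Give each $u_k$ height $0$, and let each edge raise the height by one. The $u^i_k$ then have height $6$, the vertices $w_k$ and $w_*$ have height $7$, and all remaining vertices have heights from $1$ to $5$.

A walk from $u_k$ spelling $Q_i$ has its inner vertices at heights $1$ to $5$. So it traverses one attached path, say the one spelling $Q_j$, from end to end. On the way it must descend from height $j$ to $j-1$. The only descent of $Q_i$ starts at height $i$, so $j=i$. A walk spelling $L_i$ gains height $7$, so it starts at some $u_k$, runs to $u^i_k$, and follows an $i$-arc.

It follows that a walk spelling $\Pi_1$ leads from $u_0^s$ to $w_0$ and uses no $s$-arc. A walk spelling $\Pi_2$ visits, for some $k<n$,
\[
u_{k+1}^s,\ u_{k+1},\ w_k,\ u_k,\ w_k,\ u_k,\ w_k,\ u_{k+1},\ w_{k+1},
\]
crossing the $k$th $s$-arc twice, both times forwards. All these walks exist. So the labeled calculus adds the $s$-arcs one by one, and finishes with $(\wdia)$ and $(\mathsf{id})$.

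\textbf{The lower bound.} Give the $k$th $s$-arc weight $2^k$, and all other edges weight $0$. Follow a cut-free derivation of $\nest(U_n)$ from the end sequent up to an initial sequent. Only the formulae $\wdia p,p,\overline p$ can occur.

We equip each sequent on the way with a graph homomorphism $h$ from its polytree to $H$. It sends the nodes carrying $\wdia p$ to $u_n^s$ and the nodes carrying $\overline p$ to $w_n$. We also give each node an integer \emph{potential}, which increases along each edge by the weight of its image. At the end sequent, $h$ is the inclusion and all potentials are $0$.

For $(\mathsf w),(\mathsf c),(\mathsf{rf}),(\mathsf{rp}),(\wdia)$, each node of the premise inherits both values from the corresponding node of the conclusion. The rule for $\Pi_i$, read upwards, replaces a path spelling $\Pi_i$ by an edge. The remaining nodes keep their images, and by our description of walks the new edge maps to an $s$-arc. For $\Pi_2$ the potentials need no change, since $2\cdot2^k=2^{k+1}$. For $\Pi_1$ we add $1$ to the potentials on the far side of the new edge. So the largest difference between two potentials grows by at most $1$ per inference.

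In the initial sequent some node carries both $p$ and $\overline p$, and this node maps to $w_n$. That occurrence of $p$ stems from a $(\wdia)$ inference along an edge which maps to $u_n^s\to w_n$. At that inference two potentials differ by $2^n$.
\end{proof}

\subsection{Translating the Confluence Extension}

Let $\Lambda=\{\bdia\wdia A\to\wdia\bdia A\}$. Like Hrube\v s~\cite{Hru07}, we bound proofs from below by building a countermodel in which all the axiom instances they use are true. The models rest on the coloring of arc graphs by antichains~\cite{HE72,PR81}.

Let $C_0$ be a six-element set, and let $C_{j+1}$ be the set of all $\lfloor|C_j|/2\rfloor$-element subsets of $C_j$. Put $\tow(0):=1$ and $\tow(j+1):=2^{\tow(j)}$. For $k\ge6$ we have $\binom{k}{\lfloor k/2\rfloor}\ge2^{\lfloor k/2\rfloor+1}$, so $|C_n|\ge2\,\tow(n)$.

In this subsection $i$ ranges over $\mathbb Z_3$, and $c,c'$ denote elements of the sets $C_j$. Call $(i,c,c')$ \emph{forbidden} if $i\in\{0,1\}$ and $c\ne c'$, or if $i=2$ and $c=c'$. Take atoms $q_i$ and $r_{i,c}$ for $c\in C_0$. Put $s_i:=q_i\wedge q_{i+1}$ and $\ell:=3n+4$, and define
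\begin{align*}
\varphi_n:={}&\bigwedge_i\wdia s_i\ \wedge\ \bigwedge_{k=1}^{\ell-1}\Box^k\bigwedge_i(s_i\to\Box q_i)\ \wedge\ \Box^\ell\bigwedge_i\Big(s_i\to\bigvee_{c\in C_0}\Box r_{i,c}\Big)\\
&\wedge\ \Box^{\ell+1}\bigwedge_{(i,c,c')\text{ forbidden}}\neg(r_{i,c}\wedge r_{i+1,c'}).
\end{align*}

\begin{lemma}\label{lem:short}
The sequent $x:\neg\varphi_n$ has a cut-free tree-like derivation in $\Lab$ of length polynomial in $n$.
\end{lemma}

\begin{proof}
We work upwards. The rules $(\vee)$ and $(\Box)$ create three successors $x^1_i$ of $x$, with $x^1_i$ carrying $\overline{q_i}$ and $\overline{q_{i+1}}$. For $k=1,\dots,\ell$, confluence creates a common successor $x_i^{k+1}$ of $x^k_i$ and $x^k_{i+1}$. The rule applies because these two labels have the common predecessor $x$ if $k=1$, and $x^{k-1}_{i+1}$ otherwise.

Suppose $k<\ell$ and each $x^k_i$ carries $\overline{q_i}$ and $\overline{q_{i+1}}$. By $(\wdia)$ and $(\vee)$, bring $s_i\wedge\wdia\overline{q_i}$ to $x^k_i$, and apply $(\wedge)$. The premise with $s_i$ closes at once. In the other premise, pass $\overline{q_i}$ to $x^{k+1}_i$ and $x^{k+1}_{i-1}$. When this is done for all $i$, each $x^{k+1}_i$ carries $\overline{q_i}$ and $\overline{q_{i+1}}$, and only one branch is open.

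At $k=\ell$ the same procedure leaves $6^3$ branches. Each contains $x^\ell_i:\wdia\overline{r_{i,c_i}}$ for all $i$, for some choice of $c_0,c_1,c_2$. Since $c_0=c_1=c_2\ne c_0$ is impossible, some $(i,c_i,c_{i+1})$ is forbidden. Pass $\overline{r_{i,c_i}}$, $\overline{r_{i+1,c_{i+1}}}$ and $r_{i,c_i}\wedge r_{i+1,c_{i+1}}$ to $x^{\ell+1}_i$, and close the branch. In all we have used $O(n^2)$ inferences.
\end{proof}

\begin{definition}[Block]
Let $F$ be a nonempty finite list of subsets of a set $C$, with repeated entries treated as distinct. The \emph{block} $(F,C)$ has four disjoint rows of worlds. A world is written $i_f$ or $i_c$, where $i$ is its \emph{sort}, $f\in F$ and $c\in C$. The table lists the worlds of each row with their successors in the next row.
\[
\begin{array}{c|l|l|l}
\text{row}&\text{sort }0&\text{sort }1&\text{sort }2\\\hline
0&0_f\to0_f,\ 2_c\,(c\notin f)&1_f\to1_f,\ 0_f&2_f\to2_c\,(c\in f),\ 1_f\\
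1&0_f\to0_f,\ 2_c\,(c\notin f)&1_f\to1_c\,(c\in f),\ 0_f&2_c\to2_c,\ 1_c\\
2&0_f\to0_c\,(c\in f),\ 2_c\,(c\notin f)&1_c\to1_c,\ 0_c&2_c\to2_c,\ 1_c\\
3&0_c&1_c&2_c
\end{array}
\]
The following pairs of worlds within a row are \emph{compatible}.
\[
\begin{array}{c|l|l|l}
\text{row}&\text{sorts }0,1&\text{sorts }1,2&\text{sorts }2,0\\\hline
0&0_f,1_f&1_f,2_f&2_f,0_{f'}\ (f\not\subseteq f')\\
1&0_f,1_f&1_f,2_c\ (c\in f)&2_c,0_f\ (c\notin f)\\
2&0_f,1_c\ (c\in f)&1_c,2_c&2_c,0_f\ (c\notin f)\\
3&0_c,1_c&1_c,2_c&2_c,0_{c'}\ (c\ne c')
\end{array}
\]
\end{definition}

Comparing the tables entry by entry shows:
\begin{quote}
$(*)$ Two successors of one world that have different sorts are compatible. Each compatible pair in rows $0$ to $2$ has a common successor.
\end{quote}

For a list $F$ of subsets of $C_n$, we define a model $M(F)$. Stack the blocks
\[
(F,C_n),\ (C_n,C_{n-1}),\ \dots,\ (C_1,C_0),
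\]
identifying row $3$ of each block with row $0$ of the next. The two notions of compatibility agree on these rows, because $C_{j+1}$ is an antichain. Number the resulting rows as \emph{levels} $1,\dots,\ell$. Then add the following worlds.
\begin{itemize}
\item For each $f\in F$, a \emph{root} whose successors are $0_f,1_f,2_f$ on level $1$.
\item For each compatible pair on level $\ell$, a \emph{cap}, which is a successor of its two members.
\item Three \emph{sinks} $j_0,j_1,j_2$. Each world of sort $i$ has the successor $j_i$. Each cap and each sink has all three sinks as successors.
\end{itemize}
The atom $q_i$ holds exactly at $j_i$ and at the worlds of sorts $i$ and $i-1$. The atom $r_{i,c}$ holds exactly at the successors of the world $i_c$ on level $\ell$. All other atoms are false.

The formula $\varphi_n$ holds at every root. Indeed, $s_i$ holds exactly at the worlds of sort $i$, and below level $\ell$ all successors of such worlds satisfy $q_i$. On level $\ell$, the world $i_c$ satisfies $\Box r_{i,c}$. A cap satisfies only the two atoms $r_{i,c}$ of its compatible pair, and a sink satisfies such atoms for only one value of $i$.

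The model is not confluent, because $2_f$ and $0_f$ on level $1$ have no common successor. We now choose $F$ so that a given small set of formulae cannot detect this.

\begin{lemma}\label{lem:twins}
Let $\Theta$ be a set of formulae closed under subformulae, with $6|\Theta|\le|C_n|-2$. There is a list $F$ in which every $f$ has a \emph{twin} $f'$, meaning that $f\not\subseteq f'$, that $f'\not\subseteq f$, and that for each $i$ the worlds $i_f$ and $i_{f'}$ on level $1$ of $M(F)$ satisfy the same members of $\Theta$.
\end{lemma}

\begin{proof}
The \emph{gadget} of $f$ consists of its root and the six worlds of the first block indexed by $f$. Worlds outside gadgets are \emph{fixed}; they do not depend on $F$. All gadgets have the same internal edges, the same valuation and the same edges to sinks. No edge enters a gadget from outside.

The remaining edges out of a gadget come from six \emph{ports}, namely the entries of the first table marked $c\in f$ or $c\notin f$. Identify $f$ with its characteristic function. A port is then given by a position in the gadget, a bit $b$, and fixed worlds $v_c$ for $c\in C_n$. The world at that position has the successor $v_c$ iff $f(c)=b$.

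A \emph{pattern} is a partial function $\gamma:C_n\to\{0,1\}$. It \emph{allows} $(c,b)$ unless $\gamma(c)=1-b$. A list $P'$ of patterns \emph{refines} a list $P$ via a map $\pi:P'\to P$ if
\begin{enumerate}
\item[(i)] each $\gamma'\in P'$ extends $\pi(\gamma')$, and
\item[(ii)] each pair allowed by $\gamma\in P$ is allowed by some member of $\pi^{-1}(\gamma)$.
\end{enumerate}
Such maps are onto, and refinements compose.

Say that $P$ \emph{settles} $A$ if we can prescribe truth values for $A$ at the fixed worlds, and at each gadget position for each $\gamma\in P$, with the following property. Whenever a list $F$ of total patterns refines $P$ via $\pi$, the formula $A$ has the prescribed values in $M(F)$, where the gadget of $f$ takes the values for $\pi(f)$. A formula settled by $P$ is settled by every refinement of $P$.

We start with the list containing only the empty pattern, and settle the members of $\Theta$ in order of length.

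\textbf{Boolean connectives.} Literals are settled, and settled formulae are closed under $\wedge,\vee,\neg$. So it remains to treat $\bdia A$ and $\wdia A$ for a settled $A$.

\textbf{The past diamond.} The formula $\bdia A$ is already settled. The predecessors of a gadget world lie in its own gadget. For a sink, we use that $\pi$ is onto. For a world $v_c$ of a port with bit $b$, conditions (i) and (ii) show that $\{\pi(f):f(c)=b\}$ is the set of patterns in $P$ allowing $(c,b)$. This set does not depend on $F$.

\textbf{The future diamond.} The values of $\wdia A$ are determined except for the contributions of the ports. Consider a port with bit $b$, and let $D$ be the set of $c$ such that $A$ is prescribed true at $v_c$. We want each pattern to determine whether $f(c)=b$ for some $c\in D$. We treat each $\gamma$ according to the set $D\setminus\operatorname{dom}\gamma$.
\begin{itemize}
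\item If this set is empty, keep $\gamma$.
\item If it is $\{c\}$, replace $\gamma$ by its two extensions to $c$.
\item If it contains distinct $c$ and $c'$, replace $\gamma$ by $\gamma\cup\{c\mapsto b\}$ and $\gamma\cup\{c'\mapsto b\}$.
\end{itemize}
This is a refinement; in the last case, (ii) holds because each of $c,c'$ stays undefined in one of the two new patterns. Once all six ports are treated, $\wdia A$ is settled.

At the end, every pattern has a domain of size at most $6|\Theta|$, so it is undefined on at least two points. Replace each pattern by two total extensions. The first is non-constant on the undefined points, and the second takes the opposite values there. This gives a refinement $F$, and the two extensions are twins.
\end{proof}

\begin{lemma}\label{lem:instances}
For $\Theta$ and $F$ as in Lemma~\ref{lem:twins}, and for $A\in\Theta$, the formula $\bdia\wdia A\to\wdia\bdia A$ holds at every world of $M(F)$.
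\end{lemma}

\begin{proof}
Let $x$ and $z$ be successors of a world $y$, with $A$ true at $z$. If $x$ and $z$ have a common successor, then $\wdia\bdia A$ holds at $x$. They share a sink if they have the same sort, or if one of them is a cap or a sink. If they are compatible, they have a common successor by $(*)$, or a cap on level $\ell$.

By $(*)$, the only remaining case is that $y$ is a root and $\{x,z\}=\{2_f,0_f\}$. Replace $z$ by the corresponding world $z'$ for a twin $f'$ of $f$. Then $A$ holds at $z'$. Since $f$ and $f'$ are incomparable, $x$ and $z'$ are compatible, so they have a common successor.
\end{proof}

\begin{theorem}\label{thm:conf}
Let $\Lambda$ consist of the confluence axiom. The sequents $x:\neg\varphi_n$ have cut-free tree-like derivations in $\Lab$ of polynomial length. Every derivation of $\neg\varphi_n$ in $\Dis+\cut$ has shared size $\Omega(\tow(n))$.
\end{theorem}

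\begin{proof}
The first claim is Lemma~\ref{lem:short}. For the second, take a derivation of shared size $N$. Each confluence inference passes from $X,\circ\{\bullet\{Y\}\}$ to $X,\bullet\{\circ\{Y\}\}$. Let $\Theta$ consist of the subformulae of $\neg\I(Y)$ for all these $Y$. Each $Y$ is stored in the derivation, so $|\Theta|=O(N)$.

Suppose $6|\Theta|\le|C_n|-2$, and take $F$ from Lemma~\ref{lem:twins}. Call a sequent $X$ true if $\I(X)$ holds at all worlds of $M(F)$. The rules of $\mathsf{SKT}$ and $\cut$ preserve truth in this sense, as they do in every Kripke model. By Lemma~\ref{lem:instances}, $\Box\bbox\I(Y)\to\bbox\Box\I(Y)$ holds everywhere for each of the structures $Y$ above. So the confluence inferences of the derivation preserve truth too.

Hence $\neg\varphi_n$ holds at the roots, which is a contradiction. Therefore $6|\Theta|>|C_n|-2$, and $N=\Omega(\tow(n))$.
\end{proof}

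\begin{corollary}\label{cor:threshold}
For natural numbers $a$ and $b$, the following are equivalent.
\begin{enumerate}
\item $\min(a,b)\le1$.
\item For every finite set $\Lambda$ of general path axioms with $|\Pi|\le a$ and $|\Sigma|\le b$, tree-like derivations of polytree sequents in $\Lab$ can be translated in polynomial time into shared derivations in $\Dis+\cut$.
\item For every such $\Lambda$, there is such a translation whose output has shared size bounded by an elementary function of the length of the input.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:horn} and~\ref{thm:guarded} show that (1) implies (2), and (2) clearly implies (3). If $a,b\ge2$, then Theorem~\ref{thm:conf} refutes (3).
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The translations of Section~\ref{sec:upper} pass through Hilbert proofs. So in each of the three cases, a tree-like labeled derivation of $x:A$ yields an axiomatic proof of $A$ with polynomially many lines. For confluence the opposite holds: by Lemmas~\ref{lem:hilbert} and~\ref{lem:subst}, the formulae $\neg\varphi_n$ have no Hilbert proofs of elementary size, even with sharing and substitution.

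Corollary~\ref{cor:threshold} classifies the bounds $(a,b)$, and not individual sets of axioms. For example, we do not know the cost for $\wdia\wdia\wdia A\to\wdia\wdia A$, or for transitivity combined with density. The latter pair takes one axiom from each of our two classes of general path axioms, so neither Theorem~\ref{thm:horn} nor Theorem~\ref{thm:guarded} applies to it.

Theorem~\ref{thm:cflower} shows that cut cannot be dropped from Theorem~\ref{thm:horn}. We leave open whether the sharing of subexpressions is needed in Theorems~\ref{thm:guarded} and~\ref{thm:tree}, and whether Theorem~\ref{thm:tree} extends to labeled derivations that reuse lines.

\end{document}
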